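# Disagreement Is the Price of Oracle Efficiency: Tight Gap-Dependent Lower Bounds for Block MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Rakhlin, Simchi-Levi and Xu (2020) showed that a least squares oracle suffices to solve a block MDP with gap $\Delta$ to error of order $\theta^3/(\Delta K)$ in $K$ episodes, where $\theta$ is the value function disagreement coefficient. We determine how far this guarantee can be improved.

Our main result is a lower bound. An algorithm that accesses a class of dimension $d$ through at most $e^{d/4}$ exact weighted least squares calls must incur error $\widetilde\Omega(\min\{\Delta,\,S\theta d/(\Delta K)\})$ on some instance with $S$ latent states, two actions and logarithmic horizon. We give an oracle-efficient algorithm that attains the rate $S\theta d/(\Delta K)$, and show that unrestricted access to the class removes the factor $\theta$. We also show that the guarantee cannot be upgraded to logarithmic regret: under the same assumptions, the optimal regret over $T$ episodes scales as $(\theta T/\Delta^2)^{1/3}$.

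## 1 Introduction

What does exploration cost when all a learner can do with its model is fit it to data? We study this question for reinforcement learning with rich observations, on instances with a gap between optimal and suboptimal actions.

For contextual bandits, Foster et al. (2020) proved upper and lower bounds that tie gap-dependent regret to disagreement coefficients. For block MDPs they proved only an upper bound. After $K$ episodes, their oracle-efficient algorithm RegRL returns a policy with error

$$
\widetilde O\Big(\frac{H^6A^3S^2\,\theta^3\log|\mathcal F|}{\Delta K}\Big),
\tag{1}
$$

where $H$ is the horizon, $A$ the number of actions and $\mathcal F$ the value function class (their Theorem 3.1). They asked for lower bounds that explain the role of $\theta$, and whether an efficient algorithm can do without it. We address three questions.

1. Must the error depend on $\theta$, and if so, through what power and at what scale?
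2. Is the obstacle statistical or computational?
3. Does the $1/K$ error rate come with logarithmic regret?

### 1.1 Overview of Results

#### 1.1.1 Block MDP Setup

An episode has layers $h=1,\dots,H$. There are $S$ latent states in total, divided into layers $\mathcal S_h$, and $s_1$ is drawn from a fixed law. In latent state $s_h$ the learner sees a context $x_h\sim\psi(s_h)$. The emission laws $\psi(s)$ have disjoint countable supports. After action $a_h$, the reward $r_h\in[0,1]$ and the state $s_{h+1}$ are drawn from a law that depends on $(x_h,a_h)$.

Write $\Delta(x,a)=V_h^\star(x)-Q_h^\star(x,a)$, and let $\Delta$ be the infimum of the positive gaps. The *error* of an output policy $\hat\pi$ is $V^\star-\mathbb E V^{\hat\pi}$. Set $B=H+1$ and

$$
\mathcal T_hV(x,a)=\mathbb E[r_h+V(x_{h+1})\mid x_h=x,\ a_h=a].
$$

**Assumption 1.** Each $\mathcal F_h$ is a class of $[0,B]$-valued functions with two properties.

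- *Optimistic completeness:* $\mathcal T_hV\in\mathcal F_h$ for every $[0,H]$-valued $V$. For $h=H$, only $V\equiv0$ is required.
- *Dimension $d$:* for every $\alpha\in(0,1]$, the class contains a sup-norm $\alpha$-net of size at most $(8B/\alpha)^d$.

The first property is the assumption used for (1). It forces the classes to be infinite, so we let $d$ play the role of $\log|\mathcal F|$.

**Disagreement.** For $s\in\mathcal S_h$, let $\mathbb E_s$ be expectation over $x\sim\psi(s)$ and a uniform action, and let $\|f\|_s^2=\mathbb E_sf^2$. Define

$$
\omega_s(\varepsilon)^2=\sup_{g\in\mathcal F_h}\mathbb E_s\sup\big\{(f-g)^2(x,a):f\in\mathcal F_h,\ \|f-g\|_s\le\varepsilon\big\},
$$

$$
\theta_s(\gamma,\varepsilon_0)=1\vee\sup\big\{\omega_s(\varepsilon)^2/\varepsilon^2:\ \varepsilon>\varepsilon_0,\ \omega_s(\varepsilon)>\gamma\big\}.
$$

The coefficient in (1) corresponds to $\gamma=0$ and $\varepsilon_0$ of order $K^{-1/2}$. An instance has *disagreement at most $\theta$* if $\theta_s(0,0)\le\theta$ for every $s$.

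**The oracle.** A call specifies a layer $h$ and a finite list of tuples $(w,x,a,y)$ with $w\ge0$. It returns an exact minimizer of $\sum w(f(x,a)-y)^2$ over $\mathcal F_h$; we assume minimizers exist.

An *oracle algorithm* knows the context space and all numerical parameters, but learns about $\mathcal F$ only through such calls. Its tuples may be arbitrary. It may evaluate returned functions anywhere, and its other computation is free. Any calls that its output policy makes during one episode count toward its budget.

#### 1.1.2 Guarantees and Lower Bounds

For the first two statements, take two actions, logarithmic horizon and $d\ge S$.

**Theorems 1 and 2 (informal).** *For large enough $K$, the optimal error of oracle-efficient algorithms is $\widetilde\Theta\big(S\theta d/(\Delta K)\big)$. The lower bound holds even with $e^{d/4}$ oracle calls.*

Thus the cube in (1) can be reduced to the first power, and no further. The remaining factor is due to the oracle.

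**Theorem 3 (informal).** *With unrestricted access to $\mathcal F$, error $\widetilde O\big(Sd/(\Delta K)\big)$ is achievable whatever the disagreement.*

For regret, a second obstacle appears, and it applies to every algorithm.

**Theorems 4 and 5 (informal).** *For large $T$, the optimal regret is $(\theta T/\Delta^2)^{1/3}$, up to $\mathrm{poly}(S,A,H,d,\log T)$ factors.*

### 1.2 Additional Notation

The symbols $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide factors polylogarithmic in the problem parameters. We write $[n]=\{1,\dots,n\}$. For a function $f(x,a)$, let $V^f(x)=\min\{H,\max_af(x,a)\}$. All value functions at layer $H+1$ are zero.

### 1.3 Organization

Section 2 treats sample complexity and Section 3 treats regret. Section 4 lists open problems. The appendices contain all proofs.

## 2 Sample Complexity

### 2.1 The Algorithm

Given a budget $K$ and a failure probability $\delta$, set

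$$
\mathcal N=(8BK)^d,\qquad \beta=B^2\Big(3+\log\frac{3H\mathcal N^2(K+1)^S}{\delta}\Big).
$$

The algorithm keeps a dataset $Z_h$ of transitions for each layer, with loss

$$
L_h(f;V)=\sum_{(x,a,r,x')\in Z_h}\big(f(x,a)-r-V(x')\big)^2 .
$$

Call $y\in\{0,1/K,2/K,\dots,B\}$ *plausible* at $(x,a)$ for the target $V$ if

$$
\min_{f\in\mathcal F_h}\Big\{L_h(f;V)+\beta K^2(f(x,a)-y)^2\Big\}\le\min_{f\in\mathcal F_h}L_h(f;V)+2\beta .
\tag{2}
$$

Each side takes one oracle call. The grid point nearest to the least squares prediction is always plausible.

**Algorithm 1.** Start with empty datasets. Repeat the following for $I=\lfloor K/H^2\rfloor$ iterations.

1. For $h=H,\dots,1$, let $\hat f_h$ minimize $L_h(\cdot\,;\overline V_{h+1})$. Let $\overline Q_h(x,a)$ be the largest plausible value for the target $\overline V_{h+1}$, and set $\overline V_h=V^{\overline Q_h}$.
2. Let $\hat\pi$ be greedy for $\hat f$ and let $\bar\pi$ be greedy for $\overline Q$. Both stay fixed during this iteration.
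3. For each $0\le j<h\le H$, run one episode. Use $\hat\pi$ in layers $1,\dots,j$, use $\bar\pi$ in layers $j+1,\dots,h-1$, and act uniformly at layer $h$. Add only the layer-$h$ transition to $Z_h$.

Return the policy $\hat\pi$ of a uniformly random iteration.

Like RegRL, this is a form of optimistic least squares value iteration. It differs in using no star hull and in returning the greedy policy of the fit $\hat f$. It needs neither $\theta$ nor $\Delta$ as input.

### 2.2 Disagreement-Based Guarantees

**Theorem 1 (Upper bound).** *Under Assumption 1, Algorithm 1 with $\delta=1/K$ uses at most $K$ episodes and $\mathrm{poly}(A,H,K)$ oracle calls. With $\gamma=\Delta/(8H\sqrt A)$, it satisfies*

$$
V^\star-\mathbb EV^{\hat\pi}\le\widetilde O\Big(\frac{H^6A(d+S)}{\Delta K}\Big)\cdot\sum_s\theta_s\big(\gamma,\sqrt{\beta/K}\big).
$$

This improves (1) in two ways.

- The factor $A^3\theta^3$ becomes $A\theta$.
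- Only scales with $\omega_s>\gamma$ count, and $\gamma$ does not depend on $K$. Suppose $\omega_s(\varepsilon)^2\le\varepsilon^{2-\rho}$. The bound (1) then decays as $K^{-(1-3\rho/2)}$ and is vacuous for $\rho\ge2/3$. Theorem 1 gives the rate $\widetilde O(1/K)$ for every $\rho<2$, because $\theta_s(\gamma,0)\le1\vee\gamma^{-2\rho/(2-\rho)}$.

**Optimality.** Our main theorem shows that the remaining dependence is necessary.

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let*

$$
\theta\ge36,\quad S\ge3H,\quad H\ge\log_2(S\theta),\quad d\ge\max\{S,100\},\quad \Delta\in(0,1/4].
$$

*Consider any oracle algorithm that uses $K$ episodes and at most $e^{d/4}$ calls. There are a two-action block MDP with horizon $H$, at most $S$ latent states and gap $\Delta$, a class satisfying Assumption 1 with disagreement at most $\theta$, and an exact oracle for that class, such that*

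$$
V^\star-\mathbb EV^{\hat\pi}\ge c\min\Big\{\Delta,\ \frac{S\theta d}{H\Delta K}\Big\}.
$$

We note three consequences.

- Take $H$ of order $\log(S\theta)$, and let $d$ exceed a large multiple of $\log(HK)$, so that Algorithm 1 fits the call budget. When the second term attains the minimum, Theorems 1 and 2 match in $S,\theta,d,\Delta$ and $K$ simultaneously, up to logarithms.
- Without a gap assumption, optimizing over $\Delta$ gives error $\Omega(\min\{1,\sqrt{S\theta d/(HK)}\})$.
- Take $S=d=3H$, $\theta=2^H/S$ and $\Delta=1/4$. Reaching a small constant error then takes $2^{\Omega(H)}$ episodes or calls. Hence no oracle-efficient algorithm attains the minimax rate without a bound on disagreement, even when the gap is constant.

### 2.3 Guarantees Without the Oracle Restriction

**Theorem 3.** *Under Assumption 1, there is an algorithm with full knowledge of $\mathcal F$ that uses $K$ episodes and satisfies*

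$$
V^\star-\mathbb EV^{\hat\pi}\le\widetilde O\Big(\frac{H^6AS(d+S)}{\Delta K}\Big).
$$

This is Theorem 1 with every coefficient replaced by one. On the instances of Theorem 2 with logarithmic horizon, oracle access therefore costs a factor $\widetilde\Omega(\theta)$ in the number of episodes.

### 2.4 Discussion

#### 2.4.1 Proof Techniques

**Lower bound.** We use combination locks of depth about $\log_2\theta$, whose states are encrypted with one-time pads. The class hides each true key among $e^{d/2}$ decoys. A decoy labels as good exactly the fraction of contexts that an uninformed learner would find good. So within any one layer, the true key and the decoys are exchangeable. Consecutive true keys are correlated, but an oracle call concerns only one layer.

Rewards break the symmetry, at a rate of $O(\Delta^2/\theta)$ nats per attempt on the correct lock. The oracle is unlikely to select a true key until $\Omega(d)$ nats have accumulated.

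**Upper bound.** The difficulty is that the regression targets depend on the data. We draw in advance a separate stack of samples for each latent state. Given the stacks of later layers, the target at layer $h$ depends only on the visit counts. A union bound over these counts costs $S\log K$ and does not involve $\theta$. To discard fine scales, we clip confidence widths after averaging them over the emission law.

#### 2.4.2 Related Work

The closest lower bounds are those of Golowich, Moitra and Rohatgi (2024). They separate exploration from regression in block MDPs, both cryptographically and in an oracle model, and the idea of encrypting latent states for this purpose is theirs. Their oracle solves the statistical regression problem approximately. Ours solves arbitrary weighted instances exactly, and so can compute confidence bounds. Theorem 2 holds against this oracle and identifies the optimal rate at every level of disagreement.

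Rohatgi and Foster (2025) show that regression on pairs of contexts is sufficient for reward-free exploration in block MDPs. Oracles on pairs also underlie the algorithms of Misra et al. (2020) and Mhammedi et al. (2023), to which Theorem 2 does not apply. For lower bounds against optimization oracles in online learning, see Hazan and Koren (2016) and Attias et al. (2025).

Polynomial sample complexity without oracle efficiency is known from Jiang et al. (2017), Jin et al. (2021) and Xie et al. (2023), at the slower $K^{-1/2}$ rate. Logarithmic regret is known under linear or eluder dimension assumptions (He et al., 2021; Velegkas et al., 2022), and Zhang et al. (2026) give lower bounds in the linear case.

Our upper bounds borrow several ideas. Foster et al. (2020) already count latent state multisets, though they do so for an approximation of the target. Clipping is due to Simchowitz and Jamieson (2019). Confidence bounds from weighted regression appear in Krishnamurthy et al. (2017) and Foster et al. (2018). The weighting scheme behind Theorem 3 is in the spirit of Zhang (2022).

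## 3 Regret

Let $\mathrm{Reg}_T$ be $TV^\star$ minus the expected total reward over $T$ episodes. Summing an error of order $1/K$ suggests logarithmic regret. That calculation omits the cost of the uniform actions, and the next two theorems show that the omission changes the rate.

**Theorem 4 (Upper bound).** *Suppose that Assumption 1 holds and the disagreement is at most $\theta$. An algorithm that knows $\mathcal F$, $\theta$ and $\Delta$ can ensure*

$$
\mathrm{Reg}_T\le\mathrm{poly}(S,A,H,d,\log T)\cdot(\theta T/\Delta^2)^{1/3}.
$$

**Theorem 5 (Lower bound).** *Let $\theta\ge16$, $\Delta\in(0,1/8]$ and $T\ge\theta^2/\Delta^4$. There is a family of instances with $H=S=1$, two actions and gap $\Delta$, sharing a known class with $d=O(\log T)$ and disagreement at most $\theta$, on which every algorithm has worst-case regret*

$$
\mathrm{Reg}_T\ge\frac1{116}\Big(\frac{\theta T}{16\Delta^2}\Big)^{1/3}.
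$$

This is consistent with the logarithmic bandit bounds of Foster et al. (2020). Their bandit coefficient takes a supremum over action distributions, while their block MDP coefficient uses uniform actions. The latter can be small because of information available only from expensive actions. Theorem 5 thus also shows that uniform actions cannot replace the supremum in the bandit definition.

## 4 Discussion

In block MDPs, the disagreement coefficient measures the number of additional episodes that a regression oracle forces on the learner. Several questions remain.

- Theorems 1 and 2 differ by a factor of $A\cdot\mathrm{poly}(H)$. What is the correct dependence on these two parameters?
- The algorithm for Theorem 4 is not oracle-efficient. Running Algorithm 1 and then committing gives regret of order $\sqrt T$. Can an oracle-efficient algorithm reach $T^{1/3}$?
- Theorem 2 is a black-box lower bound. Does it hold, under a cryptographic assumption, for an explicit class with efficient exact regression?

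## Appendix A: Technical Tools

**Lemma A.1.** *Let $(x_t,a_t,Y_t)_{t\le n}$ be an adapted sequence with $n\le K$, $Y_t\in[0,B]$ and $\mathbb E[Y_t\mid\text{past},x_t,a_t]=g(x_t,a_t)$. Let $L(f)=\sum_t(f(x_t,a_t)-Y_t)^2$. With probability at least $1-\delta'$, every $f\in\mathcal F_h$ satisfies*

$$
L(f)-L(g)\ge\frac14\sum_t\mathbb E\big[(f-g)^2(x_t,a_t)\mid\text{past}\big]-B^2\big(3+\log(\mathcal N/\delta')\big).
$$

**Proof.** Fix $f$ and let $D=(f-g)(x_t,a_t)$. The $t$-th term of $L(f)-L(g)$ is $X=D^2-2D(Y_t-g(x_t,a_t))$. Hoeffding's lemma gives

$$
\mathbb E\big[e^{-X/B^2}\mid\text{past},x_t,a_t\big]\le e^{-D^2/(2B^2)}\le1-\frac{D^2}{4B^2}.
$$

Hence $\mathbb E[e^{-X/B^2}\mid\text{past}]\le\exp(-\mathbb E[D^2\mid\text{past}]/(4B^2))$. Apply Markov's inequality to the resulting supermartingale, and take a union bound over a $1/K$-net. Replacing $f$ by its net point changes the two sides by at most $2B+B/2\le3B^2$ in total. ∎

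The next two lemmas apply to any procedure that collects data as in Step 3 of Algorithm 1, however it chooses its two policies. Let $n_k(s)$ count the stored transitions from latent state $s$ at the start of iteration $k$, and set

$$
\varepsilon_k(s)^2=\frac{12\beta}{1\vee n_k(s)}.
$$

Define $\underline Q_h$ and $\underline V_h=V^{\underline Q_h}$ recursively, with $\underline Q_h$ the *smallest* plausible value for the target $\underline V_{h+1}$. Fix $1/K$-nets $\mathcal G_h\subseteq\mathcal F_h$ of size at most $\mathcal N$.

**Lemma A.2.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following holds for all $k$ and $h$. Let $V$ be $\overline V_{h+1}$, $\underline V_{h+1}$, or $V^f$ for some $f\in\mathcal G_{h+1}$, and let $g=\mathcal T_hV$. Then for every $s\in\mathcal S_h$:*

*(a) $L_h(g;V)\le\min L_h(\cdot\,;V)+\beta$.*

*(b) If $f\in\mathcal F_h$ and $L_h(f;V)\le\min L_h(\cdot\,;V)+2\beta$, then $\|f-g\|_s\le\varepsilon_k(s)$.*

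*(c) The smallest and largest plausible values $y^-,y^+$ for $V$ satisfy $y^-\le g\le y^+$ and $\|y^\pm-g\|_s\le\omega_s(\varepsilon_k(s))+2/K$.*

**Proof.** For each latent state $s$, draw an independent stack of i.i.d. transitions $(x,a,r,x')$ with $x\sim\psi(s)$ and $a$ uniform. Whenever a transition is to be stored at $s$, use the next element of its stack. This leaves the law of the process unchanged, since $x_h$ is independent of the past given $s_h$.

Fix a count vector $n\in\{0,\dots,K\}^S$ with sum at most $K$, and form the datasets from the first $n(s)$ elements of each stack. Condition (2) involves only optimal values, so it depends neither on the order of the data nor on tie-breaking. Each listed target $V$ is therefore a function of $n$ and the stacks of layers after $h$. In particular, it is independent of the stacks of layer $h$.

Condition on the later stacks and apply Lemma A.1. A union bound over $n$, $h$ and the at most $3\mathcal N$ targets gives, for all $f\in\mathcal F_h$,

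$$
L_h(f;V)-L_h(g;V)\ge\frac14\sum_{s\in\mathcal S_h}n(s)\|f-g\|_s^2-\beta .
$$

This proves (a). Since $g\in\mathcal F_h$, it also proves (b) when $n(s)\ge1$. When $n(s)=0$, part (b) follows from $12\beta\ge B^2$.

By (a), both grid roundings of $g(x,a)$ are plausible, so $y^-\le g\le y^+$. If $y$ is plausible, the minimizer $f$ on the left of (2) satisfies the hypothesis of (b), and $|f(x,a)-y|\le2/K$. Taking $\|\cdot\|_s$ gives (c). ∎

For $s\in\mathcal S_h$ and $j<h$, let $p_k^j(s)$ be the probability of reaching $s$ by following $\hat\pi$ through layer $j$ and $\bar\pi$ afterward. Set $p_k(s)=\sum_{j<h}p_k^j(s)$.

**Lemma A.3.** *If $K\ge H^2$, then for every $s$,*

$$
\frac1I\,\mathbb E\sum_{k=1}^Ip_k(s)\varepsilon_k(s)^2\le\Lambda:=\frac{48H^2\beta(H+\log K)}{K}.
$$

**Proof.** The increment $n_{k+1}(s)-n_k(s)$ is at most $H$ and has conditional mean $p_k(s)$. Consider $\sum_k(n_{k+1}(s)-n_k(s))/(1\vee n_k(s))$. The terms with $n_k(s)<H$ total at most $2H$. Each other term is at most $2\log(n_{k+1}(s)/n_k(s))$, and these total at most $2\log K$. Finally, $I\ge K/(2H^2)$. ∎

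For $\delta=1/K$ we have $\Lambda=\widetilde O(H^5(d+S)/K)$.

## Appendix B: Proofs for Upper Bounds

### B.1 Proof of Theorem 1

Each evaluation of $\overline Q$ takes $O(BK)$ calls. It is needed only at stored or visited contexts, which gives the bound on calls. We may assume $K\ge\max\{H^2,2/\gamma\}$, since otherwise the claimed bound exceeds $H$.

Work on $\mathcal E$, fix an iteration and drop its index. Abbreviate $\theta_s=\theta_s(\gamma,\sqrt{\beta/K})$. Let $g_h=\mathcal T_h\overline V_{h+1}$ and $e_h=\overline Q_h-g_h\ge0$. Backward induction gives $g_h\ge Q_h^\star$ and $\overline V_h\ge V_h^\star$.

Also $(\overline V_h-V_h^\star)(x)\le(\overline Q_h-Q_h^\star)(x,\bar\pi(x))$. Unrolling this inequality gives

$$
(g_h-Q_h^\star)(x,a)\le\mathbb E_{\bar\pi}\Big[\sum_{h'>h}e_{h'}(x_{h'},a_{h'})\ \Big|\ x_h=x,\ a_h=a\Big].
$$

Given $s_{h'}=s$, the context $x_{h'}$ is a fresh draw from $\psi(s)$. The definition of $\theta_s$ implies $\omega_s(\varepsilon(s))\le\gamma+\theta_s\varepsilon(s)^2/\gamma$. By Lemma A.2(c), the conditional mean of the corresponding term is therefore at most

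$$
\sqrt A\,\|e_{h'}\|_s\le\frac{\Delta}{4H}+w(s),\qquad w(s):=\frac{8HA\,\theta_s\varepsilon(s)^2}{\Delta}.
$$

Let $u(x)=\max_a|\hat f_h-g_h|(x,a)$. Let $W(x)$ be the expectation of $\sum_{h'>h}w(s_{h'})$ after playing $\hat\pi(x)$ at $x$ and then following $\bar\pi$. Since $\hat\pi$ is greedy for $\hat f$ and $g_h\ge Q_h^\star$,

$$
\Delta(x,\hat\pi(x))\le2u(x)+\frac\Delta4+W(x)\le\frac\Delta2+\frac{4u(x)^2}\Delta+W(x).
$$

The left side is either zero or at least $\Delta$. It is thus at most $8u(x)^2/\Delta+2W(x)$.

Lemma A.2(b) gives $\mathbb E_{\psi(s)}u^2\le A\varepsilon(s)^2$. Summing the gaps along a trajectory of $\hat\pi$, we obtain

$$
V^\star-V^{\hat\pi}\le\frac{24HA}{\Delta}\sum_s\theta_s\,p(s)\,\varepsilon(s)^2 .
$$

Lemma A.3 now bounds the error by $24HA\Lambda\sum_s\theta_s/\Delta+H/K$. ∎

### B.2 Proof of Theorem 3

Take $\delta=1/K$, assume $K\ge H^2$, and let $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_H$. Say that $f\in\mathcal G$ *survives* if, at every iteration so far and every layer,

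$$
L_h(f_h;V^{f_{h+1}})\le\min L_h(\cdot\,;V^{f_{h+1}})+2\beta .
$$

Write $\xi_h^f=f_h-\mathcal T_hV^{f_{h+1}}$. On $\mathcal E$, every survivor has $\|\xi_h^f\|_s\le\varepsilon_k(s)$.

Let $f^\circ\in\mathcal G$ be within $1/K$ of $Q^\star$. Then $\|\xi_h^{f^\circ}\|_\infty\le2/K$, so the loss of $f_h^\circ$ exceeds that of its backup by at most $4B\le\beta$. By Lemma A.2(a), $f^\circ$ always survives on $\mathcal E$.

**The algorithm.** In iteration $k$, choose a survivor $\hat f$ and let $\hat\pi$ be its greedy policy. Then draw a survivor $f^k$ from the law

$$
P_k(f)\propto\prod_{k'<k}\Big(1+\frac{G_{k'}(f)}{HB^2}\Big),
$$

with gains $G_{k'}$ defined below. Let $\bar\pi(x)$ maximize $|f_h^k-\hat f_h|(x,\cdot)$, and collect data as in Step 3. The episode with $(j,h)=(H-1,H)$ provides contexts $x_1,\dots,x_H$ distributed as under $\hat\pi$. Set

$$
G_k(f)=\sum_hD_h^f(x_h)^2,\qquad D_h^f(x)=\max_a|f_h-\hat f_h|(x,a).
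$$

Return the $\hat\pi$ of a uniformly random iteration. If nothing survives, make these choices arbitrarily in $\mathcal G$.

**Analysis.** We have $\Delta(x,\hat\pi(x))\le2\max_a|Q_h^\star-\hat f_h|(x,a)$, and positive gaps are at least $\Delta$. The error in iteration $k$ is therefore at most

$$
\frac8\Delta\Big(\mathbb E\,G_k(f^\circ)+\frac H{K^2}\Big).
\tag{3}
$$

Compare the weight of $f^\circ$ with the total weight, using $2^t\le1+t\le e^t$ on $[0,1]$. Elimination only lowers the total weight, and $\log|\mathcal G|\le H\beta/B^2$. So on $\mathcal E$,

$$
\sum_kG_k(f^\circ)\le2\sum_k\mathbb E_{f\sim P_k}G_k(f)+2H^2\beta .
\tag{4}
$$

For $f=f^k$, the choice of $\bar\pi$ gives

$$
D_h^f(x)\le|\xi_h^f-\xi_h^{\hat f}|(x,\bar\pi(x))+\mathbb E\big[D_{h+1}^f(x_{h+1})\mid x,\bar\pi(x)\big].
$$

Unroll this and apply Jensen's and the Cauchy–Schwarz inequalities. On $\mathcal E$,

$$
\sum_h\mathbb E_{\hat\pi}D_h^{f^k}(x_h)^2\le4HA\sum_sp_k(s)\varepsilon_k(s)^2 .
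$$

Given the past, the contexts defining $G_k$ are independent of $f^k$. Thus the left side has the same expectation as $\mathbb E_{f\sim P_k}G_k(f)$. Combining (4) with Lemma A.3 gives

$$
\frac1I\,\mathbb E\sum_kG_k(f^\circ)\le8HAS\Lambda+\frac{2H^2\beta}I+3HB^2\delta .
$$

Substituting into (3) completes the proof. ∎

### B.3 Proof of Theorem 4

Here $P$ denotes a polynomial in $S,A,H,d,\log T$ that may change between occurrences. The following lemma adapts the analysis of GOLF (Jin et al., 2021) by Xie et al. (2023). We include a proof for our setting.

**Lemma B.1.** *Under Assumption 1, there is an algorithm with $\mathrm{Reg}_n\le P\sqrt n$ for every $n\le T$.*

**Proof.** Store every transition of every episode. Define survivors and $f^\circ$ as in Section B.2, with $K=T$ and $\delta=1/T$. By Lemma A.1 and a union bound over episodes, layers and targets, the following holds with probability at least $1-1/T$. The tuple $f^\circ$ always survives, and every survivor at episode $t$ has

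$$
\sum_{t'<t}\mathbb E_{\pi_{t'}}(\xi_h^f)^2\le12\beta .
$$

In episode $t$, choose the survivor $f^t$ that maximizes the average of $V^{f_1}$ over earlier initial contexts, and play its greedy policy $\pi_t$. By Hoeffding's inequality, with probability $1-O(1/T)$ all these averages are within $P/\sqrt t$ of their means. Telescoping then gives

$$
V^\star-V^{\pi_t}\le\frac P{\sqrt t}+\sum_h\mathbb E_{\pi_t}|\xi_h^{f^t}| .
$$

Fix $h$. Let $\nu$ be $\sum_{s\in\mathcal S_h}\psi(s)$ times the counting measure on actions, so that $\nu$ has mass at most $SA$. The law of $(x_h,a_h)$ under $\pi_t$ has a density $\rho_t\le1$ with respect to $\nu$. Put $\sigma_t=1+\sum_{t'<t}\rho_{t'}$. The Cauchy–Schwarz inequality gives

$$
\mathbb E_{\pi_t}|\xi_h^{f^t}|\le(B^2SA+12\beta)^{1/2}\Big(\int\frac{\rho_t^2}{\sigma_t}\,d\nu\Big)^{1/2}.
$$

Pointwise, $\sum_{t\le n}\rho_t^2/\sigma_t\le2\log(1+n)$. Summing over $t$ with Cauchy–Schwarz proves the lemma. ∎

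Let $K=\max\{H^2,\lceil(\theta T/\Delta^2)^{1/3}\rceil\}$. We may assume $K\le T$, since regret is at most $HT$. Run Algorithm 1 with budget $K$ and $\delta=1/T$, and select a uniformly random iteration. For that iteration, define

$$
U_h(x)=(\overline Q_h-\underline Q_h)(x,\bar\pi(x)).
$$

On $\mathcal E$ we have $\underline Q\le Q^\star\le\overline Q$, so $\Delta(x,\bar\pi(x))\le U_h(x)$. Hence $\bar\pi(x)$ is optimal whenever $U_h(x)<\Delta$.

Let $e_h=(\overline Q_h-\mathcal T_h\overline V_{h+1})+(\mathcal T_h\underline V_{h+1}-\underline Q_h)$. Since $\overline V_h-\underline V_h\le U_h$,

$$
U_h(x)\le e_h(x,\bar\pi(x))+\mathbb E[U_{h+1}(x_{h+1})\mid x,\bar\pi(x)].
$$

Lemma A.2(c) gives $\|e_h\|_s\le2\sqrt\theta\,\varepsilon(s)+4/K\le3\sqrt\theta\,\varepsilon(s)$. Unrolling and applying Markov's inequality to each $U_h^2$, we get

$$
q:=\mathbb P_{\bar\pi}\big(\exists h:U_h(x_h)\ge\Delta\big)\le\frac{9H^2A\theta}{\Delta^2}\sum_sp(s)\varepsilon(s)^2 .
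$$

By Lemma A.3, $\mathbb E[q\mathbf 1_{\mathcal E}]\le P\theta/(\Delta^2K)$.

In each remaining episode, follow $\bar\pi$ until the first layer $h$ with $U_h(x_h)\ge\Delta$. Then pass control to a copy of the algorithm of Lemma B.1 reserved for layer $h$.

Given which episodes it receives, each copy sees i.i.d. initial contexts. It therefore faces a block MDP satisfying Assumption 1. On $\mathcal E$, all actions before the handover are optimal. Jensen's inequality now gives

$$
\mathrm{Reg}_T\le HK+P\sqrt{\frac{\theta T}{\Delta^2K}}+H,
$$

which is the claimed bound. ∎

## Appendix C: Proofs for Lower Bounds

### C.1 Proof of Theorem 2

Let $m$ be the largest power of two with $3mH\le S$. Let $\ell\ge1$ be the largest integer with $18\cdot2^\ell\le\theta$. Set

$$
M=\lfloor e^{d/2}\rfloor,\qquad n=\Big\lfloor\frac{2^\ell d}{512\Delta^2}\Big\rfloor,\qquad q=\min\Big\{1,\frac{mn}{8K}\Big\}.
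$$

An integer $N$ will be taken sufficiently large.

**Construction.** The actions are $0$ and $1$. The first transition ignores the action. With probability $1-q$ it leads to a sink that pays nothing. Otherwise it leads to a binary tree of depth $\log_2m$, in which the learner's actions select one of $m$ locks. These states are observed directly, and in these layers $\mathcal F_h$ contains all $[0,B]$-valued functions.

Each lock has levels $j=0,\dots,\ell$. This uses $\log_2m+\ell+2\le H$ layers, and we prepend dummy layers to reach $H$.

A context at level $j$ is a triple $(i,v,z)\in[m]\times[N]\times\{0,1\}^{j+1}$. Here $i$ is the lock, $v$ is a *tag* and $z$ is a *ciphertext*. A *key* is a map $\kappa:[N]\to\{0,1\}^{j+1}$. It decodes the context to the *plaintext*

$$
(c,b)=z\oplus\kappa(v),\qquad c\in\{0,1\}^j,\quad b\in\{0,1\}.
$$

Define

$$
\phi_\kappa(x,a)=
\begin{cases}
\mathbf 1\{c=0^j,\ a=b\},&j<\ell,\\
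\mathbf 1\{c=0^\ell\}\,(-1)^{a\oplus b},&j=\ell .
\end{cases}
$$

Independently for each level, draw a list of $M$ independent uniform keys and a uniform index $t_j\in[M]$. The key $\kappa_j^\star$ at this index is *true*, and the others are *decoys*.

Each lock has a good latent state at every level, and a bad one at every level $j\ge1$. Both draw $v$ and $b$ uniformly. The good state sets $c=0^j$, while the bad state draws $c$ uniformly from the nonzero strings. The emitted ciphertext is $z=(c,b)\oplus\kappa_j^\star(v)$.

From level $j<\ell$, the next state is good if $\phi_{\kappa_j^\star}(x,a)=1$, and bad otherwise. Rewards are paid only at level $\ell$ and are Bernoulli. In one *target* lock their mean is $1/2+\Delta\phi_{\kappa_\ell^\star}$, and in the other locks it is $1/2$.

For a key $\kappa$, let $\mathcal F(\kappa)$ be the compact set of $[0,B]$-valued functions that are constant on the sink and have the form $\lambda_i+\mu_i\phi_\kappa$ on each lock $i$. The class for a level is the union of $\mathcal F(\kappa)$ over its list.

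The oracle *selects* the lowest index whose set attains the minimum loss. It returns a minimizer from that set, by a fixed rule depending only on the key and the query.

**Verifying the parameters.** Call the lists *regular* if the following holds at every level. For any three distinct indices, each triple of strings occurs as the values of those keys on at least half its expected number of tags. By the law of large numbers, regularity has probability tending to one as $N\to\infty$.

**Lemma C.1.** *If the lists are regular, the instance has all the properties stated in Theorem 2.*

**Proof.** Each layer has at most $2m+1\le3m$ latent states, and the emissions have disjoint supports. Every gap is $0$, $\Delta$ or $2\Delta$. On each lock, every backup is affine in $\phi_{\kappa_j^\star}$, which gives completeness.

Each class is a union of at most $M$ sets with at most $2m+2\le d/2$ parameters, all in $[-B,B]$. Partition the parameters into cells of side $\alpha/2$ and choose one function from each nonempty cell. This gives an $\alpha$-net of size at most $M(8B/\alpha)^{2m+2}\le(8B/\alpha)^d$.

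Directly observed states have disagreement at most $2$. Now let $s$ be a lock state at level $j$. Let $D$ be the difference of two functions in the class, with keys $\kappa$ and $\kappa'$.

Consider the ideal law in which the key values at $v$ are independent and uniform for distinct indices. By regularity, $\|D\|_s^2\ge\frac12\mathbb E_{\rm ideal}D^2$.

Under the ideal law, features with distinct indices are independent. Indeed, they are independent given $a$, and their conditional laws do not depend on $a$. Each feature is either constant or has variance at least $2^{-j-2}$, and each stays within $1$ of its mean. After merging equal indices and dropping constant features, we can write

$$
D=\lambda+\mu(\phi_\kappa-\mathbb E\phi_\kappa)+\mu'(\phi_{\kappa'}-\mathbb E\phi_{\kappa'}).
$$

On the support of $\psi(s)$, the Cauchy–Schwarz inequality gives

$$
D^2\le(1+2^{j+3})\big(\lambda^2+2^{-j-2}(\mu^2+\mu'^2)\big)\le9\cdot2^j\,\mathbb E_{\rm ideal}D^2\le18\cdot2^j\|D\|_s^2 .
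$$

Hence $\omega_s(\varepsilon)^2\le\theta\varepsilon^2$ for every $\varepsilon$. ∎

**The censored experiment.** Append a test episode that executes $\hat\pi$, conditioned on avoiding the sink. Call it a *success* if it ends in the target lock with $\phi_{\kappa_\ell^\star}=1$. For each fixed instance,

$$
V^\star-\mathbb EV^{\hat\pi}\ge q\Delta\,\big(1-\mathbb P(\text{success})\big).
\tag{5}
$$

Draw the tags for all $K+1$ episodes in advance. They are independent of the keys, and with probability tending to one they are distinct within each level. We condition on distinctness until the last step of the proof. We do not condition on regularity.

The *censored oracle* applies the same rule to the decoys alone. Let $\mathbb P_i$ be the law of the whole experiment, including the keys, with the censored oracle and target lock $i$. Under $\mathbb P_0$ there is no target, so all lock rewards have mean $1/2$. The learner's *view* consists of its random bits and everything it observes.

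**Lemma C.2.**

*(a) The view has the same law under $\mathbb P_0,\dots,\mathbb P_m$.*

*(b) Under each $\mathbb P_i$, given the view on entering a lock, the episode is good at level $\ell$ with probability $2^{-\ell}$. It has $\phi_{\kappa_\ell^\star}=1$ with probability $2^{-\ell-1}$.*

*(c) Under $\mathbb P_0$, for each fixed $j$, the pair $(\kappa_j^\star,t_j)$ is independent of the pair formed by the view and all the decoys.*

**Proof.** The ordered decoys are independent of the true keys and their positions. The censored oracle reads only the decoys, and each true key value $\kappa_j^\star(v)$ is used at most once.

We may therefore generate each emission in a different order. Draw $z$ uniformly, draw the plaintext from the latent state's law independently of $z$, and define $\kappa_j^\star(v)$ as their exclusive or. Values at unused tags are drawn uniformly at the end.

In this description, the ciphertexts and actions of an episode do not depend on its plaintexts. Given them, the events $a=b$ at successive levels are independent fair coin flips. This proves (b). It also shows that $\phi_{\kappa_\ell^\star}$ has conditional mean zero. Every lock reward is thus a fair coin given the preceding view, which proves (a).

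Under $\mathbb P_0$, the rewards do not depend on the plaintexts either. Given the entire view and the decoys, different episodes have independent plaintexts. At level $j$, the state is good with probability $2^{-j}$, which is exactly the fraction of plaintexts with $c=0^j$. The plaintext is uniform given the state, so it is uniform on $\{0,1\}^{j+1}$. All values of $\kappa_j^\star$ are therefore conditionally independent and uniform. The position $t_j$ is never used, and (c) follows. ∎

Let $E$ be the event that the censored run makes a query on which the real oracle would select a true index. Outside $E$, the real and censored runs coincide.

**Lemma C.3.** $\mathbb P_0(E)\le e^{-d/8}$.

**Proof.** Let $E_j$ be the corresponding event for level $j$. It is determined by the view, the decoys and $(\kappa_j^\star,t_j)$. By Lemma C.2(c), we may compute its probability in a world where ciphertexts and rewards are generated independently of all keys.

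In that world, run the learner again with the same randomness. This time use the real oracle at level $j$ and the censored oracles elsewhere. The two runs agree until $t_j$ is first selected, so $E_j$ occurs exactly when the second run selects $t_j$.

The second run depends on the level-$j$ keys only through their full ordered list, which is independent of $t_j$. It selects at most $e^{d/4}$ indices. Thus $\mathbb P_0(E_j)\le e^{d/4}/M$. A union bound over at most $H\le d$ levels gives $\mathbb P_0(E)\le2de^{-d/4}\le e^{-d/8}$. ∎

**The lower bound.** Let $n_i$ count the training episodes that enter lock $i$. Since $\sum_i\mathbb E_0n_i\le qK$, some lock has $\mathbb E_0n_i\le n/8$. Make it the target. By Lemma C.2(a) and Markov's inequality,

$$
\mathbb P_i(n_i\ge n)\le1/8 .
$$

Stop the experiment if lock $i$ is entered for the $(n+1)$-st time. Let $E'$ be the event that $E$ occurs before stopping. The test episode adds at most one entry, so $E\subseteq E'\cup\{n_i\ge n\}$.

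Given the keys, $\mathbb P_i$ and $\mathbb P_0$ differ only in the rewards at the last good state of lock $i$. Each such reward contributes at most $4\Delta^2$ to the KL divergence. By the chain rule and Lemma C.2(b), the stopped laws satisfy

$$
\mathrm{KL}(\mathbb P_i\,\|\,\mathbb P_0)\le4\Delta^2\,n\,2^{-\ell}\le d/128 .
$$

Data processing and Lemma C.3 now yield

$$
\mathbb P_i(E')\le\frac{d/128+\log2}{\log(1/\mathbb P_0(E'))}\le\frac{d/128+\log2}{d/8}\le\frac18 .
$$

Thus $\mathbb P_i(E)\le1/4$. Lemma C.2(b) also gives $\mathbb P_i(\text{success})\le1/4$. With the real oracle, the success probability is therefore at most $1/2$.

Choose $N$ so that the probabilities of a repeated tag and of irregular lists sum to at most $1/4$. Then some regular instance has failure probability at least $1/4$. By (5), its error is at least $q\Delta/4$. The theorem follows from

$$
m\ge\frac S{6H},\qquad 2^\ell\ge\frac\theta{36},\qquad n\ge\frac{2^\ell d}{1024\Delta^2}.\qquad ∎
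$$

### C.2 Proof of Theorem 5

**Construction.** Set

$$
R=\Big(\frac{\theta T}{16\Delta^2}\Big)^{1/3},\qquad m=\lceil\Delta R\rceil,\qquad p=\frac R{2\Delta T},\qquad\eta=R^{-1/2}.
$$

The hypotheses give $\Delta R\ge1$, $\eta\le1/8$ and $mp\le R^2/T\le1/2$.

There are $m$ *rare* contexts, each of probability $p$. The remaining mass is uniform on *background* contexts $u\in\{\pm1\}^m$. Rewards are Bernoulli, and action $0$ always has mean $1/2$. The class is $\{f_0,\dots,f_m\}$, with the following means for action $1$.

| | Rare context $i$ | Background context $u$ |
|---|---|---|
| $f_0$ | $1/2-\Delta$ | $1/4$ |
| $f_j$, $j\ge1$ | $1/2-\Delta+2\Delta\mathbf 1\{i=j\}$ | $1/4+\eta u_j$ |

**Verifying the parameters.** Every function has gap $\Delta$, and $\log(m+1)=O(\log T)$. Because of the background, distinct functions are at distance at least $\eta/2$ in $\|\cdot\|_s$. So $\omega_s(\varepsilon)=0$ for $\varepsilon<\eta/2$.

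At every scale, $\omega_s(\varepsilon)^2\le2mp\Delta^2+2\eta^2$. The disagreement is therefore at most

$$
8+\frac{8mp\Delta^2}{\eta^2}\le8+\frac{8\Delta^2R^3}T=8+\frac\theta2\le\theta .
$$

**The lower bound.** Let $\mathbb P_j$ and $R_j$ be the law and regret under $f_j$. We may assume $R_0\le R/116$, since otherwise we are done.

Under $f_0$, action $1$ is played on background contexts at most $4R_0$ times in expectation. For some rare context $j$, it is played there at most $R_0/(m\Delta)$ times in expectation. Using $\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$, we obtain

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le18\Delta^2\frac{R_0}{m\Delta}+10\eta^2\cdot4R_0\le\frac{58R_0}R\le\frac12 .
$$

By Pinsker's inequality, the total variation distance is at most $1/2$.

Let $Z\in[0,1]$ be the average, over the $T$ rounds, of the conditional probability given the history that the algorithm would play action $1$ at context $j$. Then $R_0\ge p\Delta T\,\mathbb E_0Z$ and $R_j\ge p\Delta T\,\mathbb E_j(1-Z)$. Consequently

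$$
R_0+R_j\ge\frac{p\Delta T}2=\frac R4,
$$

and so $R_j\ge R/116$. ∎
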